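# Risk-optimal active learning without a model for abstention

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study active learning of a multiclass linear classifier from an oracle whose abstentions and labeling errors follow an unknown mechanism. The mechanism is assumed only to depend on the class scores, to treat the classes symmetrically, and to favor the correct label on clear cases. It need not be smooth or monotone. For pools that are large relative to the query budget, we determine the exact local asymptotic minimax risk over all sequential procedures and construct one procedure that attains it for every such oracle. With two classes, this procedure is as accurate to first order as the best procedure that knows the oracle. With $g$ classes, knowing the oracle and every slope coefficient reduces the leading risk by at most a factor $4(1-1/g)^2$, which is sharp over locally quadratic losses. Without query selection, the corresponding factor is unbounded. We also obtain the exact minimax risk when a fixed fraction of the pool is queried, for a known feature density and under a Lipschitz condition needed only for the lower bound. In an entropy-linked example, an unknown abstaining oracle yields lower risk than is attainable from an oracle that always answers.

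**Keywords:** Active learning, Informative abstention, Adaptive estimation, Semiparametric efficiency, Optimal design, Classification risk

## 1 Introduction

An annotator who declines to label a case reveals something about it. Refusals tend to occur where classes are hard to distinguish, so their pattern carries information about the decision boundary. Efficient use of this information has so far required a formula for the probability of response, and an investigator seldom has grounds for trusting one. Two questions follow. How much of the value of abstention remains when its mechanism is unknown? Can the choice of queries make up for the missing model?

Likelihood-based work shows that the value can be substantial. Ahfock and McLachlan (2020) found that a sample with uncertainty-dependent missing labels can yield a better classifier than a fully labeled sample. Wang et al. (2026) and Setoudehtazangi and McLachlan (2026a) develop the corresponding information decompositions. Under a misspecified mechanism, the former obtain sandwich formulas around a pseudo-true parameter, while the latter identify semiparametric formulations as an open direction. Zhou et al. (2026) report numerical gains under some incorrect links, but caution that these do not establish robustness.

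Unknown oracles have been studied through query complexity. For two classes, Yan et al. (2016) adapt to unknown noise and monotone abstention rates, with bounds that are tight up to logarithmic factors under their conditions. Their method searches progressively closer to the boundary. For smooth, nondegenerate mechanisms, however, abstention changes the constant in the risk rather than its order, and the most informative queries can lie well away from the boundary.

Symmetry is a classical substitute for a model. The center of a symmetric distribution can be estimated as precisely as if its shape were known (Stein 1956; Stone 1975; Bickel 1982). Chen (2000) treats efficient estimation under symmetry in binary choice with a given sample. For known symmetric response curves, optimal designs often use mirror-image points (Ford et al. 1992; Sitter and Forbes 1997). Adaptive stochastic approximation needs no response model, but uses only the information at the root (Lai and Robbins 1979). Semiparametric bounds under adaptive sampling are available for treatment effects (Armstrong 2022; Kato et al. 2024). We draw on these ideas to compare optimal acquisition for an unknown multiclass oracle with optimal acquisition for a known one.

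We build on the risk criterion of Setoudehtazangi and McLachlan (2026b, c). The second paper minimizes leading zero–one risk over acquisition designs when the response probability follows a correctly specified parametric model. It leaves misspecification unresolved, and its two-stage risk result assumes uniform properties of the estimator. For linear classifiers, we remove the response model and allow returned labels to be wrong.

Let $\theta(y)$ be the vector of class scores at feature value $y$. A query returns an answer with an unknown law $Q(\cdot\mid\theta(y))$. We call the oracle *impartial* if renaming the classes merely renames its answers. Abstention driven by entropy, margin, or maximum class probability has this property for every link function.

With $n$ queries from a pool of size $N$ and $n/N\to\rho$, we define a constant $\Phi_\rho$ and construct a procedure whose excess risk is at most
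$$
\frac{\Phi_\rho}{2n}+o(n^{-1})
$$
without knowledge of $Q$. A matching local minimax lower bound holds over all sequential procedures. It requires no smoothness when $\rho=0$, and a Lipschitz condition when $\rho>0$.

Our main conclusion concerns the value of a correct response model. A competitor who is given $Q$, all slope coefficients, and an arbitrarily large pool still has local minimax risk at least
$$
\frac{1}{\kappa_g}\,\frac{\Phi_0}{2n}+o(n^{-1}),
\qquad
\kappa_g=4\Bigl(1-\frac1g\Bigr)^2 .
$$
Since $\kappa_2=1$, this knowledge has no first-order value with two classes. With three or more classes it can have value, but always by a factor less than four. No such bound holds under passive sampling, even for two classes.

Section 2 specifies the experiment, and Section 3 derives estimating equations that are free of the oracle. Section 4 obtains the risk constant and its lower bound. Section 5 attains the bound, and Section 6 compares known and unknown oracles. A binary logistic illustration and a discussion follow. Proofs are collected in the Supplementary Material.

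## 2 Statistical framework and impartial oracle response

Let there be $g\ge2$ classes and features in $\mathbb R^p$, where $p\ge g-1$. Class scores lie in $V=\{u\in\mathbb R^g:\sum_ku_k=0\}$. Let $\mathcal A$ be the space of affine maps
$$
\theta(y)=\alpha+Wy
$$
from $\mathbb R^p$ to $V$, with the Euclidean norm on coefficients. We identify $V$ with the constant maps. The parameter space $\Theta\subset\mathcal A$ consists of the maps for which $W$ has rank $g-1$.

The classifier $\arg\max_k\theta_k(y)$ depends only on the direction of $\theta$, so it has $d=\dim\mathcal A-1$ free parameters.

The pool $Y_1,\ldots,Y_N$ is drawn independently from a continuous, positive density $f$ with finite second moment. This density does not depend on $\theta$ and is known, except in Proposition 5.2. A *procedure* queries at most $n$ distinct members of the pool and returns a nonzero $\widehat\theta\in\mathcal A$. Each choice may depend on the whole pool, earlier answers, and auxiliary randomness. We take $N=N_n\ge n$ and
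$$
n/N\longrightarrow\rho\in[0,1].
$$

Answers lie in a finite set $\mathcal O\supseteq\{1,\ldots,g\}$. The permutation group $\mathfrak S_g$ acts on $V$ by $(\sigma u)_{\sigma(k)}=u_k$, and on $\mathcal O$ by an extension of its action on labels. The main example is $\mathcal O=\{1,\ldots,g,\perp\}$, where the abstention symbol $\perp$ is fixed by every permutation. Label sets and confidence ratings are also allowed.

A query at $y$ returns an answer $O$ with law $Q(\cdot\mid\theta(y))$, conditionally independently of the past. The oracle $Q$ is an arbitrary Borel kernel subject to two conditions.

**Impartiality.** For all $\sigma$, $u$, and $o$,
$$
Q(\sigma o\mid\sigma u)=Q(o\mid u).
\tag{2.1}
$$

**Competence.** There are unknown $M,\gamma>0$ such that, for all $l\ne k$,
$$
Q(k\mid u)\ge Q(l\mid u)+\gamma
\quad\text{on}\quad
C_k=\{u:u_k>u_j+M\text{ for all }j\ne k\}.
\tag{2.2}
$$

An oracle is *regular* if each $\sqrt{Q(o\mid\cdot)}$ is Lipschitz. Regularity is assumed only where stated.

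For example, let $\tau$ be the softmax function and put
$$
Q(k\mid u)=r(u)\tau_k(u),\qquad Q(\perp\mid u)=1-r(u).
\tag{2.3}
$$
Both conditions hold for any symmetric $r$ that is bounded away from zero on the sets $C_k$. The entropy-linked model of Setoudehtazangi and McLachlan (2026c) is a regular example. Chow's (1970) rule, which responds only when $\max_k\tau_k$ exceeds a threshold in $(1/g,1)$, is a nonregular example.

We fix a parameter $\theta_0\in\Theta$ and an impartial, competent oracle $Q_0$, and write
$$
q(y,o)=Q_0(o\mid\theta_0(y)).
$$
The scale of $\theta_0$ can be absorbed into $Q_0$, so we take $|\theta_0|=1$ until Section 7.

## 3 Classifier information without a response model

Let $\mathcal T$ be the space of functions on $\mathbb R^p\times\mathcal O$ that are smooth and compactly supported in $y$, and set
$$
\langle\varphi,\psi\rangle=\sum_o\int\varphi(y,o)\psi(y,o)\,dy .
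$$
For $\vartheta\in\Theta$ with slope matrix $W$, let $W^+$ be the Moore–Penrose inverse and $P_\vartheta=I-W^+W$. Then $(u,z)=(\vartheta(y),P_\vartheta y)$ are affine coordinates on $\mathbb R^p$. In these coordinates, define
$$
\sigma_\vartheta(u,z,o)=(\sigma u,z,\sigma o),
\qquad
\operatorname{Av}_\vartheta\varphi=\frac1{g!}\sum_\sigma\varphi\circ\sigma_\vartheta .
$$
The maps $\sigma_\vartheta$ preserve Lebesgue measure. A function is *$\vartheta$-invariant* if, up to a null set, it does not depend on $z$ and is unchanged by every $\sigma_\vartheta$. Thus $q$ is $\theta_0$-invariant.

For $\chi=(\chi_0,\chi')\in\mathcal T\times\mathcal T^p$, put
$$
\mathcal E_\vartheta\chi=\chi_0-\operatorname{Av}_\vartheta\chi_0+\operatorname{div}(P_\vartheta\chi').
\tag{3.1}
$$
This expression is smooth in $\vartheta$ and is unchanged when $\vartheta$ is multiplied by a nonzero constant. We call its range $\mathcal T_\vartheta$ the space of *balanced* functions.

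Balanced and invariant functions characterize each other.

- A locally integrable $\psi$ is invariant exactly when $\langle\varphi,\psi\rangle=0$ for every balanced $\varphi$. Indeed, this condition says that $\psi=\operatorname{Av}_\vartheta\psi$ and that its distributional $z$-gradient vanishes.
- A function $\varphi\in\mathcal T$ is balanced exactly when it annihilates all invariant functions. In that case $\operatorname{Av}_\vartheta\varphi$ integrates to zero in $z$, so it is the $z$-divergence of a smooth, compactly supported field.

In particular,
$$
\bigl\langle\mathcal E_\theta\chi,\;Q(\cdot\mid\theta(\cdot))\bigr\rangle=0
\tag{3.2}
$$
for every impartial oracle. These equations hold exactly and require no estimate of $Q$.

To measure their sensitivity, let $X_h(y)=W_0^+h(y)$ for $h\in\mathcal A$. Since $(\theta_0+th)(y)=\theta_0(y+tX_h(y))$, a change of variables gives
$$
D_h\varphi:=\frac{d}{dt}\bigl\langle\varphi,Q_0(\cdot\mid(\theta_0+th)(\cdot))\bigr\rangle\Big|_{t=0}
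=-\langle\operatorname{div}(\varphi X_h),q\rangle .
\tag{3.3}
$$
As in Huber's (1964) definition of Fisher information, the derivative falls on the test function. For a regular oracle, $D_h\varphi=\langle\varphi S_h,q\rangle$, where $S_h=h^\top S$ is the ordinary score in direction $h$.

**Proposition 3.1.** *The following statements hold.*

*(a) If $q$ is $\vartheta$-invariant for some $\vartheta\in\Theta$, then $\vartheta$ is a nonzero multiple of $\theta_0$.*

*(b) $D_h$ vanishes on $\mathcal T_{\theta_0}$ if and only if $h\in\mathbb R\theta_0$.*

*(c) If $|D_h\varphi|\le C\langle|\varphi|,1\rangle$ for some $C$ and all $\varphi\in\mathcal T$, then $h\in V+\mathbb R\theta_0$.*

See Supplementary Section S1.1 for the proof.

Parts (a) and (b) show that (3.2) identifies the classifier up to sign and carries information in every direction that moves its boundary. Competence determines the sign. No separate identifiability assumption is needed.

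## 4 Classification risk under an unknown oracle

Let $\ell_\theta(\vartheta)\in[0,1]$ be the loss of using $\vartheta$ when the parameter is $\theta$. It depends on $\vartheta$ only through its direction. We assume that, as $\theta,\vartheta\to\theta_0$,
$$
\ell_\theta(\vartheta)=\{\tfrac12+o(1)\}\,|b(\vartheta)-b(\theta)|^2,
\qquad
b(\vartheta)=\frac{B\vartheta}{\vartheta^\top\theta_0},
\tag{4.1}
$$
where $B:\mathcal A\to\mathbb R^d$ is linear with kernel $\mathbb R\theta_0$. We also assume that, for each $\epsilon>0$, the loss is bounded away from zero when $\bigl|\vartheta/|\vartheta|-\theta_0\bigr|\ge\epsilon$ and $\theta$ is sufficiently close to $\theta_0$. The curvature of the loss is $H=B^\top B$.

For excess zero–one risk, (4.1) is the locally uniform form of the boundary expansion of Setoudehtazangi and McLachlan (2026a, b). With class probabilities $\tau(\beta\theta_0(y))$, their curvature becomes
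$$
h^\top Hh=\beta\sum_{k<l}\int_{\mathcal F_{kl}}
\frac{\tau_k(\beta\theta_0(y))f(y)}{|W_{0k}-W_{0l}|}\{h_k(y)-h_l(y)\}^2\,dS(y),
\tag{4.2}
$$
where $\mathcal F_{kl}$ is the face separating classes $k$ and $l$, and $W_{0k}$ is row $k$ of $W_0$.

A *design* is a probability density $\nu$ for the queried features. The feasible designs are
$$
\mathcal D_\rho=\{\nu:\rho\nu\le f\}.
$$
For $\rho>0$, the corresponding query probability is $a=\rho\nu/f$. Call $\varphi\in\mathcal T^d$ *calibrated* if $D_h\varphi=Bh$ for every $h$. With the convention $0/0=0$, define
$$
\|\varphi\|_\rho^2=\inf_{\nu\in\mathcal D_\rho}\sum_o\int\frac{|\varphi|^2q}{\nu}\,dy
$$
and
$$
\begin{aligned}
\Phi_\rho&=\inf\{\|\varphi\|_\rho^2:\varphi\in\mathcal T_{\theta_0}^d\text{ is calibrated}\},\\
\Phi_\rho^{\mathrm{kn}}&=\inf\{\|\varphi\|_\rho^2:\varphi\in\mathcal T^d\text{ is calibrated}\}.
\end{aligned}
\tag{4.3}
$$
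These are the constants for an unknown and a known oracle, respectively.

Both have a dual description in the spirit of Elfving (1952). For $\mathcal S=\mathcal T_{\theta_0}$ or $\mathcal S=\mathcal T$, a *certificate for $\mathcal S$* consists of $h_1,\ldots,h_d\in\mathcal A$ and a function $s:\mathbb R^p\times\mathcal O\to\mathbb R^d$ such that
$$
D_{h_j}\varphi=\langle\varphi s_j,q\rangle\quad(\varphi\in\mathcal S,\ j\le d),
\qquad
\sup_{\nu\in\mathcal D_\rho}\langle\nu|s|^2,q\rangle\le1 .
\tag{4.4}
$$
Its *value* is $\sum_j(Bh_j)_j$.

**Proposition 4.1.** *Both constants in (4.3) are finite, and the following statements hold.*

*(a) Their square roots are the largest values of certificates for $\mathcal T_{\theta_0}$ and $\mathcal T$, respectively.*

*(b) They are unchanged if designs are restricted to the class $\mathcal D_\rho^+$ for which $\nu/f$ is bounded above and away from zero. They decrease to their values at $\rho=0$ as $\rho\downarrow0$.*

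*(c) If $Q_0$ is regular, then*
$$
\Phi_\rho=\inf_{\nu\in\mathcal D_\rho^+}\operatorname{tr}\{HI(\nu)^+\},
\qquad
I(\nu)=E_\nu\operatorname{Cov}_\nu\{S\mid[\theta_0(Y),O]\},
\tag{4.5}
$$
*where $[u,o]$ is the orbit of $(u,o)$ under $\mathfrak S_g$. Replacing $I(\nu)$ by $E_\nu(SS^\top)$ gives $\Phi_\rho^{\mathrm{kn}}$.*

See Supplementary Section S1.2 for the proof.

Equation (4.5) replaces a finite-dimensional nuisance projection by conditioning on an orbit. The nuisance scores of any impartial parametric response model are functions of this orbit. The optimal per-query risk coefficient for such a model therefore lies between $\Phi_\rho^{\mathrm{kn}}$ and $\Phi_\rho$.

For large pools, the dual problem involves only intercepts.

**Proposition 4.2.** *We have $\Phi_0>0$ if and only if $Q_0$ agrees almost everywhere with a regular oracle. In that case, for $\rho=0$, there is an optimal certificate for $\mathcal T_{\theta_0}$ with $h_1,\ldots,h_d\in V$ and*
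$$
\sum_{j=1}^d\sum_oS_{h_j}(y,o)^2q(y,o)\le\kappa_g
\quad\text{for almost every }y.
\tag{4.6}
$$

See Supplementary Section S1.3 for the proof.

Let $\mathcal N_\delta$ contain the pairs $(\theta,Q)$ with $\theta\in\Theta$, $Q$ impartial, $|\theta-\theta_0|\le\delta$, and $\sup|Q-Q_0|\le\delta$. Let $\mathcal N_\delta^{\mathrm{kn}}$ be the subset with $Q=Q_0$. Let $\mathcal N_\delta^{\mathrm{int}}$ be the further subset with $W=W_0$, in which only the intercepts are unknown. Write
$$
\mathcal R_n(\widehat\theta;\mathcal N)=2n\sup_{(\theta,Q)\in\mathcal N}E_{\theta,Q}\,\ell_\theta(\widehat\theta).
$$

**Theorem 4.3.** *Suppose that $\rho=0$, or that $\rho>0$ and $Q_0$ is regular. Every sequence of procedures satisfies*
$$
\liminf_n\mathcal R_n(\widehat\theta;\mathcal N_\delta)\ge\Phi_\rho
\qquad(\delta>0).
$$
*In the second case it also satisfies $\liminf_n\mathcal R_n(\widehat\theta;\mathcal N_\delta^{\mathrm{kn}})\ge\Phi_\rho^{\mathrm{kn}}$.*

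See Supplementary Section S1.4 for the proof.

The bound covers selection without replacement, refitting after every answer, and arbitrary final estimators.

## 5 Adaptive acquisition without a response model

### 5.1 Pilot selection and minimax attainment

The procedure uses a pilot to select a balanced function and a design, and then takes one Newton step on fresh queries. This follows the sample-splitting approach to adaptive estimation (Bickel 1982). Exactness of (3.2) makes smoothness of the oracle unnecessary.

Fix a countable subset of $(\mathcal T^{1+p})^d$ that is dense under uniform convergence of all derivatives with a common compact support. For each integer $j\ge1$, fix a countable $L^1$-dense subset of $\{\nu\in\mathcal D_\rho:f/j\le\nu\le jf\}$. Enumerate all resulting pairs as $(\chi_i,\nu_i)$, and put
$$
\varphi_{i,\vartheta}=\mathcal E_\vartheta\chi_i .
$$

Let $\Theta_K$ be the set of unit vectors in $\Theta$ whose slope matrix has least positive singular value at least $1/K$. To determine the sign of the classifier, fix a smooth probability density $\zeta$ supported in the unit ball and set
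$$
\xi_{K,\vartheta}(y,o)=\zeta\bigl(y-W^+\{K(e_1-e_2)-\alpha\}\bigr)
\bigl(\mathbf 1\{o=1\}-\mathbf 1\{o=2\}\bigr).
$$

Choose an increasing sequence $L_K\ge K$ that bounds
$$
\frac{\nu_i}{f},\qquad
\frac{\varphi_{i,\vartheta}}{f},\qquad
\frac{\varphi_{i,\vartheta}}{\nu_i},\qquad
\frac{\varphi_{i,\vartheta}\varphi_{i,\vartheta}^\top}{f\nu_i},\qquad
\frac{\xi_{K,\vartheta}}{f}
$$
and their first two $\vartheta$-derivatives, for $i\le K$ and $\vartheta$ within $1/(2K)$ of $\Theta_K$. These bounds are finite and involve no unknown quantity. Let $K=K_n\to\infty$ so slowly that $L_K\le\log n$, and also $L_K\le N/n$ if $\rho=0$.

Put $m=\lceil n^{4/5}\rceil$ and $\epsilon_n=n^{-1/3}$. Let $n'=\lfloor\min(n,\rho N)\rfloor-2m$ if $\rho>0$, and $n'=n-2m$ if $\rho=0$.

**Step 1.** Query $Y_1,\ldots,Y_m$, and write
$$
\widehat E\phi=\frac1m\sum_{j\le m}\frac{\phi(Y_j,O_j)}{f(Y_j)} .
$$
Among the $\vartheta\in\Theta_K$ with $\max_{i\le K}|\widehat E\varphi_{i,\vartheta}|\le\epsilon_n$, choose one that maximizes the least positive singular value of $W$. Reverse its sign if $\widehat E\xi_{K,\vartheta}<0$. Call the result $\widetilde\theta$.

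**Step 2.** Evaluate
$$
\widehat J_i=\widehat E\nabla_\vartheta\varphi_{i,\widetilde\theta},
\qquad
\widehat\Omega_i=\widehat E\bigl(\varphi_{i,\widetilde\theta}\varphi_{i,\widetilde\theta}^\top/\nu_i\bigr),
\qquad
\widehat\Sigma_i=\widehat J_i^+\widehat\Omega_i\widehat J_i^{+\top}.
$$
Among the $i\le K$ for which all $d$ singular values of $\widehat J_i$ are at least $1/K$, let $\hat\imath$ minimize $\operatorname{tr}(\widehat H\widehat\Sigma_i)$. Here $\widehat H$ is an estimate of the curvature.

**Step 3.** Query each remaining point independently with probability
$$
a(y)=\frac{n'\nu_{\hat\imath}(y)}{(N-m)f(y)}\le1,
$$
and return
$$
\widehat\theta=\widetilde\theta-\widehat J_{\hat\imath}^{+}\,\overline\varphi,
\qquad
\overline\varphi=\frac1{n'}\sum_{j>m\text{ queried}}
\frac{\varphi_{\hat\imath,\widetilde\theta}(Y_j,O_j)}{\nu_{\hat\imath}(Y_j)} .
\tag{5.1}
$$

Ties are resolved measurably. If a selection set is empty or the budget would be exceeded, the procedure returns a fixed classifier.

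The estimate $\widehat H$ may use the pilot and independent auxiliary data. We require that, for some $c>0$ and every $\epsilon>0$,
$$
\Pr\nolimits_{\theta_n,Q_n}(\|\widehat H-cH\|>\epsilon)=o(n^{-1})
\tag{5.2}
$$
whenever $(\theta_n,Q_n)\in\mathcal N_{\delta_n}$ and $\delta_n\to0$.

This condition expresses that the investigator can evaluate the loss to be minimized. If (4.2) is continuous in $(\theta_0,\beta)$, a plug-in estimate satisfies (5.2) when $g=2$, when $\beta$ is known, or when returned labels follow the class probabilities as in (2.3). These cases are verified in the proof below.

**Theorem 5.1.** *At every $\theta_0\in\Theta$ and every impartial, competent $Q_0$ for which (5.2) holds, the procedure satisfies*
$$
\lim_{\delta\downarrow0}\limsup_n\mathcal R_n(\widehat\theta;\mathcal N_\delta)\le\Phi_\rho .
\tag{5.3}
$$
*Consequently, $\Phi_\rho$ is the exact local asymptotic minimax constant, and is attained by this procedure, whenever $\rho=0$ or $Q_0$ is regular.*

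See Supplementary Section S1.5 for the proof.

The conclusion concerns expected risk under a strict query budget, with no assumed moment or linearization properties. By Proposition 4.2, the same procedure has risk $o(n^{-1})$ in large pools for every oracle that has no regular version, including Chow's rule.

### 5.2 Unknown feature density

A sufficiently large pool can replace knowledge of $f$.

**Proposition 5.2.** *Suppose that $\log f$ is continuously differentiable with a gradient of at most polynomial growth, and that $N\ge n^{4p+3}$. Given a curvature estimate satisfying (5.2), the bound (5.3) with $\rho=0$ is attained by a procedure that makes no other use of $f$.*

See Supplementary Section S1.6 for the proof. The exponent has not been optimized.

## 6 The value of knowing the oracle

We now compare the preceding procedure with a competitor that has a completely correct response model.

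**Theorem 6.1.** *For every impartial, competent oracle,*
$$
\Phi_0^{\mathrm{kn}}\le\Phi_0\le\kappa_g\Phi_0^{\mathrm{kn}},
\qquad
\kappa_g=4(1-1/g)^2 .
\tag{6.1}
$$
*Moreover, let $\widehat\theta$ be the procedure of Theorem 5.1 with $\rho=0$. Let $\check\theta$ be any procedure that uses $n$ queries from pools of any size, and that may depend on $Q_0$ and $W_0$. Then*
$$
\lim_{\delta\downarrow0}\limsup_n\mathcal R_n(\widehat\theta;\mathcal N_\delta)
\le\kappa_g\lim_{\delta\downarrow0}\liminf_n\mathcal R_n(\check\theta;\mathcal N_\delta^{\mathrm{int}}).
\tag{6.2}
$$

See Supplementary Section S1.7 for the proof.

The factor can be interpreted as the cost of a control group. To cancel the unknown mechanism, an informative query is compared with queries whose scores are cyclic permutations of its own. With two classes, the control is the mirror image across the boundary. It is exactly as informative as the original query, so nothing is lost. With more classes, the controls can be less informative in the directions that matter.

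Let $v_k=e_k-g^{-1}\mathbf 1\in V$ and $w_k=Bv_k$.

**Proposition 6.2.** *Let $g\ge3$. The supremum of $\Phi_0/\Phi_0^{\mathrm{kn}}$ over regular oracles of the form (2.3) is at least*
$$
\left(\frac{\sum_k|w_k|}{\min_t\sum_k|w_k-t|}\right)^2 .
\tag{6.3}
$$
*This exceeds one unless all $|w_k|$ are equal, and its supremum over $B$ is $\kappa_g$. Over losses satisfying (4.1), the factor $\kappa_g$ cannot be reduced in either (6.1) or (6.2).*

See Supplementary Section S1.8 for the proof.

Under zero–one loss, $|w_k|^2$ is the total weight in (4.2) of the faces bordering class $k$. Whenever these totals differ, some oracle makes ignorance of its mechanism costly.

Symmetry of the pool removes this cost at every budget.

**Proposition 6.3.** *Suppose that $H$ is given by (4.2) and that, for some right inverse $W^-$ of $W_0$, all the maps $y\mapsto y+W^-(\sigma-I)\theta_0(y)$ preserve $f$. Then $\Phi_\rho=\Phi_\rho^{\mathrm{kn}}$ for every $\rho\in[0,1]$.*

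See Supplementary Section S1.9 for the proof. The symmetry holds, for example, at the Bayes rule for two equally likely Gaussian classes with a common covariance matrix.

## 7 Binary logistic illustration

Let $g=2$. Write $u$ for the true log-odds, $f_U$ for its density, and $\tau=(1+e^{-u})^{-1}$. For a regular oracle, define
$$
i(u)=4\sum_o\Bigl\{\frac{d}{du}\sqrt{Q_0(o\mid u)}\Bigr\}^2,
\qquad
i^*=\operatorname*{ess\,sup}_ui(u).
$$

Let $a\in V$ shift the log-odds by one. By Proposition 4.2, an optimal certificate has $h_j=t_ja$ with $|t|^2i^*\le1$. Conversely, every such $t$ gives a certificate. Since (4.2) gives $|Ba|^2=f_U(0)/2$, the leading minimax excess risk for large pools is
$$
\frac{\Phi_0}{2n}=\frac{f_U(0)}{4n\,i^*}.
\tag{7.1}
$$
This expression is the same for a known and an unknown oracle, in every fixed feature dimension.

Consider the entropy-linked mechanism $\operatorname{logit}r(u)=\eta_0+\eta_1\operatorname{Ent}(\tau)$ with correct returned labels. Then
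$$
i(u)=r\tau(1-\tau)+r(1-r)\eta_1^2u^2\tau^2(1-\tau)^2 .
$$
The strongly informative setting of Setoudehtazangi and McLachlan (2026c) has $\eta_0=1.786$ and $\eta_1=-5$. Direct evaluation gives
$$
i(0)\approx0.039,\qquad i(1.7)\approx0.053+0.298>0.35 .
$$
An oracle that always answers has $i^*=1/4$. The procedure of Section 5, knowing nothing about this link, therefore has leading risk below $0.72$ times the minimax risk attainable from an oracle that always answers.

The role of query selection is explicit when $p=1$. Taking $u$ as the feature, (4.5) gives the intercept information
$$
I(\nu)=\int_0^\infty\frac{4\nu(u)\nu(-u)}{\nu(u)+\nu(-u)}\,i(u)\,du .
\tag{7.2}
$$
A query is useful only to the extent that its mirror image is also sampled. The supremum $i^*$ is approached by concentrating near two points $\pm u^*$ with the same uncertainty. In this limit even the two-parameter response model ceases to be identifiable, yet the boundary is estimated optimally.

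Under passive sampling with $f=N(\mu,1)$ and $\mu\ge2$, (7.2) is at most $4f(0)\int_0^\infty i(u)\,du$. The known-oracle intercept information, adjusted for the slope, is at least
$$
f(1)\min_c\int_1^2(1+cu)^2i(u)\,du .
$$
For the entropy link, $i$ is positive and integrable. Hence $\Phi_1/\Phi_1^{\mathrm{kn}}$ is at least a constant multiple of $f(1)/f(0)=e^{\mu-1/2}$. Query selection from a large pool reduces this unbounded ratio to one.

## 8 Discussion and conclusions

The benefit of informative abstention does not depend on having a correct response model. Impartiality supplies exact estimating equations, and query selection supplies the comparisons that make them efficient. In large pools, the resulting risk equals the known-oracle optimum for two classes and is within a factor $4(1-1/g)^2$ of it for $g$ classes.

The results are asymptotic and locally uniform around each oracle. They do not give a common sample size beyond which the bound holds for all oracles. Finite-sample adaptation can fail even in symmetric location problems (Compton and Valiant 2025). The enumeration in Section 5 establishes attainability and is not intended as a computationally efficient algorithm. The large-pool comparison also uses the unbounded support of $f$, and convergence of $\Phi_\rho$ to $\Phi_0$ may be slow.

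The remaining structural assumptions matter. The scores are linear, and the oracle depends on the features only through them. Dependence on further covariates and systematic preference for one class are not covered. For $\rho>0$, the feature density is known. Finally, for $g\ge3$ we have not determined the best factor when the curvature is restricted to the zero–one form (4.2). It lies in $(1,\kappa_g]$.

---

# Supplementary Material

## S1 Proofs

Unless indicated otherwise, invariance, balance, and $\operatorname{Av}$ refer to $\theta_0$, and we write $\sigma$ for $\sigma_{\theta_0}$. We use two standard facts about the action of $\mathfrak S_g$ on $V$. The orbit of a nonzero vector spans $V$ and sums to zero. A linear map that commutes with every permutation is scalar.

For $h\in\mathcal A$, define $h^\sigma(u,z)=\sigma^{-1}h(\sigma u,z)$, and let $\overline h$ be its average over $\sigma$. Writing $h(u,z)=a+Au+Cz$, the preceding facts give $\overline h\in\mathbb R\theta_0$. Impartiality and a change of variables in (3.3) give
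$$
D_h(\varphi\circ\sigma^{-1})=D_{h^\sigma}\varphi,
\qquad
D_h(\varphi-\operatorname{Av}\varphi)=D_{h-\overline h}\varphi .
\tag{S1}
$$

### S1.1 Proof of Proposition 3.1

We begin with two consequences of competence.

**Translations.** No nonzero translation of $V$ preserves $Q_0$ almost everywhere. Given $a\ne0$, choose $l$ maximizing $a_l$ and $k$ with $a_k<a_l$. Take a nonempty bounded open set on which $u_k>u_l+M$ and $u_l>u_j+M$ for all $j\ne k,l$. This set lies in $C_k$. Its translate by a large integer multiple of $a$ lies in $C_l$. Invariance under translation by $a$ would contradict (2.2).

**Affine maps.** If $T$ is an invertible affine map of $\mathbb R^p$, then
$$
\|q\circ T-q\|_\infty<\gamma
\quad\Longrightarrow\quad
\theta_0\circ T=a+c\theta_0\ \text{ for some }a\in V,\ c>0,
\tag{S2}
$$
where the norm is the essential supremum.

Indeed, $q(y,k)-q(y,l)$ is at least $\gamma$ on $\theta_0^{-1}(C_k)$ and at most $-\gamma$ on $\theta_0^{-1}(C_l)$. These sets are open, so $T$ maps no point of the first into the second. Let $W'$ be the slope matrix of $\theta_0\circ T$. Considering $ty$ as $t\to\infty$ shows that $W_0y$ and $W'y$ have the same maximizing coordinate whenever both maximizers are unique.

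The two matrices therefore define the same closed class cones and the same faces. It follows that
$$
W'_k-W'_l=c_{kl}(W_{0k}-W_{0l}),\qquad c_{kl}>0 .
$$
For three distinct classes, the three cyclic row differences sum to zero and any two are linearly independent. All $c_{kl}$ are thus equal, which proves (S2).

**Part (c).** Let $T_t$ be the affine flow of $X_h$, and put $\varphi_t=|\det T_{-t}|\,\varphi\circ T_{-t}$. Then $\langle\varphi,q\circ T_t\rangle=\langle\varphi_t,q\rangle$ has derivative $D_h\varphi_t$, which is bounded in absolute value by $C\langle|\varphi|,1\rangle$. Hence $\|q\circ T_t-q\|_\infty\le C|t|$. By (S2), $\theta_0\circ T_t\in V+\mathbb R\theta_0$ for small $t$. Its derivative at zero is $h$.

**Part (b).** The function $Q_0(\cdot\mid(1+t)\theta_0)$ is invariant, so $D_{\theta_0}$ vanishes on balanced functions. Conversely, suppose that $D_h$ does so. By (S1), $D_{h-\overline h}$ vanishes on $\mathcal T$. Since $h-\overline h$ has average zero, part (c) shows that it is a constant $a\in V$. The argument for part (c), with $C=0$, shows that translation by $a$ preserves $Q_0$. Thus $a=0$.

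**Part (a).** Let $W$ be the slope matrix of $\vartheta$. For $z\in\ker W$, translation by $z$ preserves $q$, so $W_0z=0$. The kernels of $W$ and $W_0$ have the same dimension and therefore coincide. Thus $\vartheta=G\circ\theta_0$ for an invertible affine map $G$ of $V$.

The two invariances of $q$ imply that $\sigma^{-1}G^{-1}\sigma G$ preserves $Q_0$ almost everywhere. By (S2), its linear part is a positive scalar. Its determinant is one, so it is a translation, and hence the identity. Thus $G$ commutes with every permutation. It follows that $G(0)=0$ and that $G$ is scalar. $\square$

### S1.2 Proof of Proposition 4.1

By Proposition 3.1(b), the linear forms $h\mapsto D_h\varphi$ with $\varphi$ balanced are exactly those that vanish at $\theta_0$. A balanced calibrated vector therefore exists. Taking $\nu=f$ shows that both constants are finite.

**Part (a).** The class $\mathcal D_\rho$ is convex, and
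$$
\frac{|\varphi_1+\varphi_2|^2}{\lambda\nu_1+(1-\lambda)\nu_2}
\le\frac{|\varphi_1|^2}{\lambda\nu_1}+\frac{|\varphi_2|^2}{(1-\lambda)\nu_2}.
$$
Integrating and optimizing over $\nu_1,\nu_2$, and $\lambda$ shows that $\|\cdot\|_\rho$ is a seminorm. For any certificate and any calibrated $\varphi\in\mathcal S^d$, Cauchy–Schwarz gives
$$
\sum_j(Bh_j)_j=\langle\varphi^\top s,q\rangle\le\|\varphi\|_\rho .
$$

For the converse, equip the finite-dimensional space of maps $D\varphi:h\mapsto D_h\varphi$, $\varphi\in\mathcal S^d$, with the quotient seminorm. Its value at $B$ is the square root of the relevant constant. Choose a linear functional that is dominated by this seminorm and equals it at $B$. It can be written as $G\mapsto\sum_j(Gh_j)_j$.

By Hahn–Banach, $\varphi\mapsto\sum_jD_{h_j}\varphi_j$ extends from $\mathcal S^d$ to a functional $\Lambda$ on $\mathcal T^d$ with $|\Lambda\varphi|\le\|\varphi\|_\rho$. For each design with $\inf(\nu/f)>0$, the Riesz theorem gives $s^\nu$ such that
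$$
\Lambda\varphi=\langle\varphi^\top s^\nu,q\rangle,
\qquad
\langle\nu|s^\nu|^2,q\rangle\le1 .
$$
The locally integrable function $s^\nu q$ is determined by $\Lambda$, so one function $s$ serves for all these designs. Applying the bound to $(1-\epsilon)\nu+\epsilon f$ and letting $\epsilon\downarrow0$ extends it to every design. This proves (4.4).

**Part (b).** Given $\nu$, put $\nu'=(1-\epsilon)\min(\nu,jf)+cf$, where $c\ge\epsilon$ normalizes the density. For $\rho>0$, take $j\ge1/\rho$, so that $c=\epsilon$. In all cases $\nu'\in\mathcal D_\rho^+$ and
$$
\frac1{\nu'}\le\frac1{1-\epsilon}\Bigl(\frac1\nu+\frac1{jf}\Bigr).
$$
Letting $j\to\infty$ and $\epsilon\downarrow0$ proves the first assertion. The second follows because every member of $\mathcal D_0^+$ belongs to $\mathcal D_\rho$ for small $\rho$.

**Part (c).** Fix $\nu\in\mathcal D_\rho^+$. Regularity and the second moment of $f$ give $S\in L^2(\nu q)$. Let $\mathcal L$ be the closure of $\{\varphi/\nu:\varphi\in\mathcal S\}$ in this space. For $\mathcal S=\mathcal T$, it is the whole space. For balanced functions, its orthogonal complement consists of the invariant functions, which are the functions of $[\theta_0(Y),O]$.

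Calibration says that $E_\nu\{(\varphi/\nu)S^\top\}=B$. Let $S'$ be the projection of $S$ on $\mathcal L$, and let $I=E_\nu(S'S'^\top)$. The constraint is feasible, and its minimum-norm solution in $\mathcal L^d$ is $BI^+S'$, with squared norm $\operatorname{tr}(HI^+)$.

There are finitely many continuous linear constraints. An approximation from the dense subspace can therefore be corrected, by a vanishing combination of finitely many fixed elements, to satisfy them exactly. The infimum over that subspace is thus the same. Minimizing over $\nu$ completes the proof. $\square$

### S1.3 Proof of Proposition 4.2

Suppose that $\Phi_0>0$, and take an optimal certificate for balanced functions. For $\rho=0$, its norm constraint is
$$
\sum_o|s(y,o)|^2q(y,o)\le1\quad\text{for almost every }y .
\tag{S3}
$$
Replacing $h_j$ by $h_j-\overline h_j$ changes neither (4.4) nor the value. By (S1), for every $\varphi\in\mathcal T$,
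$$
D_{h_j}\varphi=D_{h_j}(\varphi-\operatorname{Av}\varphi)
=\langle\varphi(s_j-\operatorname{Av}s_j),q\rangle .
$$
The function $(s_j-\operatorname{Av}s_j)q$ is bounded by (S3). Proposition 3.1(c) and $\overline h_j=0$ imply that $h_j\in V$.

Let $\sigma$ be a cycle of length $g$. The function $\varphi-g^{-1}\sum_{k=0}^{g-1}\varphi\circ\sigma^{-k}$ is balanced, and $\sum_{k=0}^{g-1}\sigma^{-k}h_j=0$. Another application of (S1) gives
$$
D_{h_j}\varphi=\langle\varphi s'_j,q\rangle\quad(\varphi\in\mathcal T),
\qquad
s'=\frac{g-1}{g}\,s-\frac1g\sum_{k=1}^{g-1}s\circ\sigma^k .
\tag{S4}
$$
Each $s\circ\sigma^k$ satisfies (S3), because $q$ is invariant. The triangle inequality yields
$$
\sum_o|s'|^2q\le\{2(g-1)/g\}^2=\kappa_g .
$$

By (S4), $s'_jq$ is the distributional derivative of $Q_0$ in direction $h_j$, evaluated at $\theta_0(y)$. Let $Q^\epsilon$ be the convolution of $Q_0$ with a radial mollifier on $V$. It is impartial, and Cauchy–Schwarz gives
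$$
\sum_{j,o}\frac{(\partial_{h_j}Q^\epsilon)^2}{Q^\epsilon}\le\kappa_g .
$$
Some $h_j$ is nonzero. The functions $\sqrt{Q^\epsilon(o\mid\cdot)}$ are uniformly Lipschitz along this vector and, by impartiality, along its permutations. These span $V$. By Arzelà–Ascoli, $Q_0$ agrees almost everywhere with a regular impartial oracle. Then $s'_j=S_{h_j}$ almost everywhere on $\{q>0\}$, which proves (4.6).

Conversely, suppose that $Q_0$ has a regular version, and take $0\ne a\in V$. For small $c>0$, the choices $h_j=c(Ba)_ja$ and $s_j=S_{h_j}$ form a certificate of value $c|Ba|^2>0$. $\square$

### S1.4 Proof of Theorem 4.3

**A sequential information inequality.** We use the van Trees argument (Gill and Levit 1995). Let $\theta_t=\theta_0+\sum_jt_jh_j$, where $v=\sum_j(Bh_j)_j>0$. Let $q_t(y,o)=Q_t(o\mid\theta_t(y))$ have a square root that is Lipschitz in $t$ for each $y$, and put
$$
\iota_t(y)=4\sum_o\bigl|\nabla_t\sqrt{q_t(y,o)}\bigr|^2 .
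$$
Take a smooth prior $\pi$ supported in $|t|\le r$, with finite information $I_\pi=\int|\nabla\pi|^2/\pi$. For every $\epsilon>0$ and sufficiently small $r$, all procedures satisfy
$$
2\int E_t\ell_{\theta_t}(\widehat\theta)\,\pi(t)\,dt
\ge\frac{(1-\epsilon)v^2}{I_\pi+\int E_t\sum_{j\text{ queried}}\iota_t(Y_j)\,\pi(t)\,dt}.
\tag{S5}
$$

To prove this, set $\widehat b=b(\widehat\theta)$ when the direction of $\widehat\theta$ lies in a small fixed neighborhood of $\theta_0$, and $\widehat b=0$ otherwise. For small $r$, the loss assumptions give
$$
2\ell_{\theta_t}(\widehat\theta)\ge(1-\epsilon/2)|\widehat b-b(\theta_t)|^2 .
$$
Conditional on the pool and auxiliary randomness, there are finitely many answer sequences. Their probabilities $p_t$ are products of factors $q_t$. Integration by parts gives
$$
\sum_{\text{sequences}}\int\{\widehat b-b(\theta_t)\}^\top\nabla_t(\pi p_t)\,dt
=\int\operatorname{div}_tb(\theta_t)\,\pi(t)\,dt=v+O(r).
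$$
For almost every $t$, the successive score contributions are martingale differences. Thus $E|\nabla_t\log(\pi p_t)|^2$ is at most the denominator in (S5). Cauchy–Schwarz proves the inequality.

**Least favorable oracles.** We may assume that the constant to be bounded is positive. If $\rho=0$, Proposition 4.2 then allows us to work with a regular version of $Q_0$. The oracles constructed below can be reset to the original values on an invariant null set without changing the law of the data.

Take an optimal certificate for balanced functions, with $h_j\in V$ if $\rho=0$. By (4.4), $(s_j-S_{h_j})q$ is invariant. Put $F=\sqrt{Q_0}$, regarded as a map from $V$ to the unit sphere of $\mathbb R^{\mathcal O}$. Then $\mu_j=\tfrac12(s_j-S_{h_j})F$ is an invariant function of $(u,o)$, and
$$
4\sum_j\int\bigl|\nabla F(\theta_0(y))h_j(y)+\mu_j(\theta_0(y))\bigr|^2\nu(y)\,dy\le1
\qquad(\nu\in\mathcal D_\rho).
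\tag{S6}
$$
For bounded, Lipschitz, invariant functions $\widetilde F$ and $\widetilde\mu_j$, define
$$
G_t=\widetilde F+\sum_jt_j\widetilde\mu_j,
\qquad
Q_t(o\mid u)=\frac{G_t(u,o)^2}{|G_t(u)|^2}.
$$
If $\widetilde F$ is uniformly close to $F$ and $r$ is small, then $(\theta_t,Q_t)\in\mathcal N_\delta$. Differentiating the normalization gives
$$
\iota_t(y)\le\frac{4\sum_j\bigl|\partial_{t_j}\{G_t(\theta_t(y))\}\bigr|^2}{|G_t(\theta_t(y))|^2}.
\tag{S7}
$$

**The case $\rho=0$.** Here (S6) says that $4\sum_j|\partial_{h_j}F+\mu_j|^2\le1$ almost everywhere on $V$. In particular, the $\mu_j$ are bounded. Obtain $\widetilde F$ and $\widetilde\mu_j$ by convolution with one radial mollifier. Jensen's inequality preserves the bound.

Choose the bandwidth small, and then choose $r$ small. Equation (S7) gives $\iota_t\le1+\epsilon$. The denominator in (S5) is therefore at most $I_\pi+(1+\epsilon)n$.

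**The case $\rho>0$.** Take $\widetilde F=F$. Each $\mu_j$ is square integrable under the law of $\theta_0(Y)$ and, by invariance, under its symmetrization. Approximate it in the latter $L^2$ space by a smooth, compactly supported function, and average over permutations to obtain $\widetilde\mu_j$.

As $t\to0$,
$$
\partial_{t_j}\{G_t(\theta_t(y))\}\longrightarrow
\nabla F(\theta_0(y))h_j(y)+\widetilde\mu_j(\theta_0(y))
\quad\text{in }L^2(f).
$$
Indeed, composition of a bounded measurable function with $\theta_t$ is locally continuous in measure, and all terms are bounded by $C(1+|y|)$. Since designs satisfy $\nu\le f/\rho$, equations (S6) and (S7) give
$$
\sup_{\nu\in\mathcal D_\rho}\int\iota_t\nu\le1+\epsilon
$$
for sufficiently accurate approximations and small $r$.

Under any procedure, the expected counting measure of queried points has density at most $Nf$ and mass at most $n$. After division by $\max(n,\rho N)$, it is dominated by a member of $\mathcal D_\rho$. The denominator in (S5) is thus at most $I_\pi+(1+\epsilon)\{n+o(n)\}$.

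In both cases $v^2=\Phi_\rho$. Letting $n\to\infty$ and then $\epsilon\downarrow0$ proves the first bound. For the known-oracle bound, use an optimal certificate for $\mathcal T$. Then $\mu_j=0$, and we may take $Q_t=Q_0$. $\square$

### S1.5 Proof of Theorem 5.1

It suffices to bound the risk along an arbitrary sequence $(\theta_n,Q_n)\in\mathcal N_{\delta_n}$ with $\delta_n\to0$. Write $q_n=Q_n(\cdot\mid\theta_n)$, $\overline\theta_n=\theta_n/|\theta_n|$, and
$$
\Psi_{i,n}(\vartheta)=\langle\varphi_{i,\vartheta},q_n\rangle,
\qquad
\Omega_{i,n}(\vartheta)=\langle\varphi_{i,\vartheta}\varphi_{i,\vartheta}^\top/\nu_i,q_n\rangle .
$$
Define $\Psi_i$ and $\Omega_i$ similarly with $q$ in place of $q_n$. Since $q_n\to q$ locally in $L^1$, these functions and their derivatives converge uniformly on compact subsets of $\Theta$, for each fixed $i$. By (3.2), $\Psi_{i,n}$ vanishes at all nonzero multiples of $\theta_n$.

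**A nearly optimal candidate.** Fix $\epsilon>0$. Take a calibrated $\varphi=\mathcal E_{\theta_0}\chi$ and $\nu\in\mathcal D_\rho^+$ with
$$
\langle|\varphi|^2/\nu,q\rangle<\Phi_\rho+\epsilon .
$$
Differentiating (3.2) shows that the Jacobian of $\vartheta\mapsto\langle\mathcal E_\vartheta\chi,q\rangle$ at $\theta_0$ is $-B$. Since $BB^+=I_d$, density of the candidates gives an index $i_0$ for which $J=\nabla\Psi_{i_0}(\theta_0)$ has rank $d$ and
$$
\operatorname{tr}\{HJ^+\Omega_{i_0}(\theta_0)J^{+\top}\}<\Phi_\rho+\epsilon .
\tag{S8}
$$

**Accuracy of the pilot.** Let $\mathcal G_n$ be the event that all pilot averages of the functions in Steps 1 and 2 are within $\epsilon_n$ of their expectations, uniformly over $i\le K$ and $\vartheta\in\Theta_K$. The summands and their local Lipschitz constants are $O(\log n)$, whereas $m\epsilon_n^2\ge n^{2/15}$. Hoeffding's inequality on a net of mesh $1/n$ gives
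$$
\Pr(\mathcal G_n^c)=o(n^{-1}).
$$

On $\mathcal G_n$, the vector $\overline\theta_n$ is feasible in Step 1 for large $n$. The selected vector therefore lies in a fixed compact set $\Theta_{K_0}$ containing all such $\overline\theta_n$. It also satisfies $\max_{i\le K}|\Psi_{i,n}|\le2\epsilon_n$.

We claim that there are $i_1$ and $c_1>0$ such that, for large $n$,
$$
\max_{i\le i_1}|\Psi_{i,n}(\vartheta)|\ge c_1\min_\pm|\vartheta\pm\overline\theta_n|
\qquad(\vartheta\in\Theta_{K_0}).
\tag{S9}
$$
Near $\pm\theta_0$, this follows from convergence of derivatives, because $J$ is invertible on the tangent space of the unit sphere. On the remaining compact set, the $\Psi_i$ have no common zero, by density and Proposition 3.1(a). The maximum norm of finitely many of them is therefore bounded away from zero there. Uniform convergence proves (S9).

The selected vector is consequently within $O(\epsilon_n)$ of $\pm\overline\theta_n$. On the support of its sign statistic, $|y|=O(K^2)$ and
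$$
\theta_n(y)=\pm|\theta_n|K(e_1-e_2)+O(1).
$$
For large $n$, these scores lie in $C_1$ or $C_2$ according to the sign. Since $Q_n$ satisfies (2.2) with $\gamma/2$, the sign is chosen correctly. Thus, on $\mathcal G_n$,
$$
|\widetilde\theta-\overline\theta_n|=O(\epsilon_n).
\tag{S10}
$$

**Selection of the design.** Scale invariance gives $\widehat J_i\widetilde\theta=0$. The range of each $\widehat\Sigma_i$ is therefore contained in $\widetilde\theta^\perp$, where $H$ is uniformly positive definite for large $n$. On $\mathcal G_n\cap\{\|\widehat H-cH\|\le\epsilon\}$, it follows that
$$
\operatorname{tr}(\widehat H\widehat\Sigma_i)=c\{1+O(\epsilon)\}\operatorname{tr}(H\widehat\Sigma_i)
$$
uniformly in $i$, with an implied constant that does not depend on $\epsilon$. The index $i_0$ is eventually eligible. By (S8),
$$
\operatorname{tr}(H\widehat\Sigma_{\hat\imath})\le\{1+O(\epsilon)\}(\Phi_\rho+\epsilon)+o(1).
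\tag{S11}
$$

**The second stage.** Condition on a pilot and curvature estimate in this event, and omit the index $\hat\imath$. The number of second-stage queries is binomial with mean $n'\le n-2m$. It exceeds $n-m$ with probability $o(n^{-1})$. Since the loss is bounded, we may analyze (5.1) without the budget cap.

Put $Z=\overline\varphi-\Psi_n(\widetilde\theta)$. Independence of the remaining pool gives
$$
EZ=0,\qquad E(ZZ^\top)\preceq\Omega_n(\widetilde\theta)/n' .
$$
The summands of $\overline\varphi$ are bounded by $L_K/n'$. Bernstein's inequality gives $\Pr(|Z|>\epsilon_n)=o(n^{-1})$, uniformly over the pilots under consideration.

Let $\theta^*=\theta_n/(\theta_n^\top\widetilde\theta)$ and $\Delta=\widetilde\theta-\theta^*$. Then $\Delta\perp\widetilde\theta$, $|\Delta|=O(\epsilon_n)$, and $\widehat J^+\widehat J\Delta=\Delta$. Taylor expansion of $\Psi_n(\theta^*)=0$ gives
$$
\Psi_n(\widetilde\theta)=\widehat J\Delta+O(L_K\epsilon_n^2).
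$$
Because $\|\widehat J^+\|\le K$,
$$
\widehat\theta-\theta^*=-\widehat J^+Z+O(KL_Kn^{-2/3})=-\widehat J^+Z+o(n^{-1/2}).
\tag{S12}
$$

This difference lies in $\widetilde\theta^\perp$ and tends to zero on $\{|Z|\le\epsilon_n\}$. Since $b(\theta^*)=b(\theta_n)$, equation (4.1) gives on that event
$$
2\ell_{\theta_n}(\widehat\theta)=\{1+o(1)\}|B(\widehat\theta-\theta^*)|^2 .
$$
Moreover,
$$
nE|B\widehat J^+Z|^2\le\frac n{n'}\bigl\{\operatorname{tr}(H\widehat\Sigma)+O(K^2\epsilon_n)\bigr\}.
$$
All excluded events have probability $o(n^{-1})$. Combining these bounds with (S11) and (S12), and letting $\epsilon\downarrow0$, proves (5.3). Theorem 4.3 supplies the matching lower bound.

**Curvature estimates.** The proof of (S10) does not use $\widehat H$. If $g=2$ or $\beta$ is known, (4.2) is a known continuous function of $\theta_0$ up to a positive factor. Substituting $\widetilde\theta$ therefore gives (5.2).

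Suppose instead that $Q_0(k\mid u)=r(u)\tau_k(\beta u)$. Estimate $\beta$ by the root in $x$ of
$$
\frac1m\sum_{j\le m:\,O_j\ne\perp}
\frac{\widetilde\theta_{O_j}(Y_j)-\sum_k\tau_k(x\widetilde\theta(Y_j))\widetilde\theta_k(Y_j)}{(1+|Y_j|)^2}.
$$
This function is nonincreasing. Its population limit is strictly decreasing and vanishes at $\beta$. At $x=\beta\pm\epsilon$, its summands are bounded and uniformly Lipschitz in $\widetilde\theta$. Hoeffding's inequality and (S10) place the root within $\epsilon$ of $\beta$ with probability $1-o(n^{-1})$. Substitution in (4.2) gives (5.2). $\square$

### S1.6 Proof of Proposition 5.2

Generate an artificial pool of $n^2$ points from the standard normal density $f^\circ$, and use the procedure designed for this pool. Let $K_n$ grow slowly enough that all its test functions vanish outside $[-R,R]^p$, where $R=\lceil\log\log n\rceil$. Answers outside this cube do not enter the estimating equations and need not be requested.

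Partition the cube into cells of side $n^{-4}$. The gradient condition shows that each cell has $f$-probability at least $n^{-4p-o(1)}$. By a Chernoff bound, with probability $1-o(n^{-1})$ every cell contains at least $n^2$ real pool points. Before running the procedure, replace each artificial point in the cube by the first unused real point in its cell.

Conditional on their cell memberships, the real points are independent with densities proportional to $f$ on their cells. Within a cell, the normalized versions of $f$ and $f^\circ$ differ by a factor $1+O(n^{-4+o(1)})$. The modified pool is therefore within total variation distance $o(n^{-1})$ of an independent sample from $f^\circ$.

The loss is bounded, and for a given $H$ the constant $\Phi_0$ does not depend on the pool density. Theorem 5.1 now gives the result. $\square$

### S1.7 Proof of Theorem 6.1

The first inequality in (6.1) follows from (4.3). If $\Phi_0=0$, all conclusions follow from this inequality and Theorem 5.1.

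Otherwise, take the intercept directions $h_j$ from Proposition 4.2. By (4.6), the directions $h_j/\sqrt{\kappa_g}$ and their scores form a certificate for $\mathcal T$ with value $\sqrt{\Phi_0/\kappa_g}$. This proves (6.1).

Now apply (S5) with $\theta_t=\theta_0+\sum_jt_jh_j$ and $Q_t=Q_0$, using its regular version to compute scores. This family lies in $\mathcal N_\delta^{\mathrm{int}}$ for small $r$. Since it only translates the class scores, (4.6) gives $\iota_t\le\kappa_g$ almost everywhere. The denominator in (S5) is thus at most $I_\pi+\kappa_gn$, whatever the pool size. Hence
$$
\liminf_n\mathcal R_n(\check\theta;\mathcal N_\delta^{\mathrm{int}})\ge\Phi_0/\kappa_g .
$$
Together with Theorem 5.1, this proves (6.2). $\square$

### S1.8 Proof of Proposition 6.2

Choose $u^0\in V$ with distinct coordinates and $u_1^0=0$. Let $0\le\zeta\le1$ be smooth and equal to one near $u^0$, with support so small that its $g!$ permuted copies are disjoint. In (2.3), take
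$$
r(u)=\frac12+\frac14\sum_\sigma\zeta(\sigma^{-1}u)\sin(\omega u_{\sigma(1)}),
$$
and let $\omega\to\infty$. Each of these oracles is impartial, competent, and regular.

**The unknown oracle.** Define the invariant function
$$
\psi(u,o)=\frac{\mathbf 1\{o\ne\perp\}-r(u)}{4r(u)\{1-r(u)\}}
\sum_\sigma\zeta(\sigma^{-1}u)\cos(\omega u_{\sigma(1)}).
$$
On each copy of the support, with arguments suppressed,
$$
\sum_o\psi^2Q_0=\frac{\zeta^2\cos^2}{4-\zeta^2\sin^2}\le\frac14 .
$$
For $a\in V$, the score is $S_a=\omega\psi a_{\sigma(1)}+O(1)$ on the copy indexed by $\sigma$, and is $O(1)$ elsewhere.

Put $\lambda_k=w_k/|w_k|$ and $\overline\lambda=g^{-1}\sum_k\lambda_k$, and take
$$
h_j=\sum_k\lambda_{kj}v_k,\qquad s_j=S_{h_j}+\omega\psi\overline\lambda_j .
$$
The added term is invariant, so the equalities in (4.4) hold for balanced functions. On the copy indexed by $\sigma$, we have $s=\omega\psi\lambda_{\sigma(1)}+O(1)$. Also $\sum_j(Bh_j)_j=\sum_k|w_k|$. Rescaling to obtain a certificate gives
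$$
\sqrt{\Phi_0}\ge\frac{\sum_k|w_k|}{\omega/2+O(1)}.
$$

**The known oracle.** By Proposition 3.1(c), any certificate for $\mathcal T$ has $h_j=a_j+c_j\theta_0$ with $a_j\in V$. Its scores are continuous, so (S3) holds for them everywhere.

At $u=\sigma u^0$, with $k=\sigma(1)$, we have $u_k=0$ and $r=1/2$. The derivative of $r$ in direction $h_j$ is $\omega a_{jk}/4$. The information in the response indicator alone therefore forces
$$
\frac{\omega^2}{4}\sum_ja_{jk}^2\le1 .
$$
Thus the vectors $x_k=(a_{jk})_{j\le d}$ have norm at most $2/\omega$ and sum to zero. For every $t$, the certificate has value
$$
\sum_kx_k^\top(w_k-t)\le\frac2\omega\sum_k|w_k-t| .
$$
Comparing the two bounds as $\omega\to\infty$ proves (6.3).

**The resulting factor.** The map $B$ is injective on $V$, so the only linear relation among the $w_k$, up to a multiple, is $\sum_kw_k=0$. The point $t=0$ minimizes $\sum_k|w_k-t|$ exactly when $\sum_kw_k/|w_k|=0$. This occurs exactly when all $|w_k|$ are equal.

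We may choose $B$ so that $w_1$ approaches $(g-1)w$ and all other $w_k$ approach $-w$, for some $w\ne0$. Then (6.3) approaches $\{2(g-1)/g\}^2$. Each such $B$ is realized by the loss $\min\{1,\tfrac12|b(\vartheta)-b(\theta)|^2\}$, set equal to one when $\vartheta^\top\theta_0\le0$. This proves sharpness in (6.1).

For (6.2), it remains to check that a competitor on $\mathcal N_\delta^{\mathrm{int}}$ can approach $\Phi_0^{\mathrm{kn}}$. Take a nearly optimal calibrated $\varphi$ and $\nu\in\mathcal D_0^+$, and form $\overline\varphi$ as in Step 3. Let $\Pi$ be the orthogonal projection on $BV$. The known map
$$
a\longmapsto\Pi\langle\varphi,Q_0(\cdot\mid\theta_0+a)\rangle,\qquad a\in V,
$$
has derivative $B|_V$ at zero. Estimate $a$ by applying its local inverse to $\Pi\overline\varphi$. By (4.1) and Bernstein's inequality, the limiting local risk of this estimator is at most $\langle|\varphi|^2/\nu,q\rangle$. The left side of (6.2) is at least $\Phi_0$ by Theorem 4.3, which completes the proof. $\square$

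### S1.9 Proof of Proposition 6.3

In this proof, let $\sigma$ act on features through the maps in the proposition. These maps preserve Lebesgue measure and permute the class scores, so (S1) and the relation $\overline h\in\mathbb R\theta_0$ remain valid.

Because they preserve $f$, equation (4.2) gives $|Bh^\sigma|=|Bh|$. There are therefore orthogonal matrices $U_\sigma$ with $Bh^\sigma=U_\sigma Bh$. Since $B\overline h=0$ for all $h$, we have $\sum_\sigma U_\sigma=0$.

Given a calibrated $\varphi$, put
$$
\varphi'=\frac1{g!}\sum_\sigma U_\sigma^\top(\varphi\circ\sigma^{-1}).
$$
By (S1), $\varphi'$ is calibrated. For every invariant $\psi$,
$$
\langle\varphi',\psi\rangle=\frac1{g!}\Bigl(\sum_\sigma U_\sigma^\top\Bigr)\langle\varphi,\psi\rangle=0,
$$
so $\varphi'$ is balanced. Finally, the action preserves $q$ and $\mathcal D_\rho$, and the triangle inequality gives $\|\varphi'\|_\rho\le\|\varphi\|_\rho$. Thus $\Phi_\rho\le\Phi_\rho^{\mathrm{kn}}$. The reverse inequality follows from (4.3). $\square$
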